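# WHEN CAN THE ACCURACY OF ESTIMATION BE IMPROVED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepski's random normalizing factors let the data certify an accuracy better than the minimax rate when a structural hypothesis holds. We ask when this is possible in Gaussian white noise, for a general norm as the loss and a general totally bounded convex class. Let the class have type $\tau$ (every convex class has type 1) and minimax rate $\varepsilon^r$, $0<r<1$, and let the loss have cotype $p<\infty$. If $r>1-\tau/p$, the rate can be improved by a power of $\varepsilon$ whenever the modulus of continuity and the minimax rate on the hypothesis are both smaller than $\varepsilon^r$ by a power. For symmetric classes and hypotheses containing zero, these two conditions are also necessary. The threshold $1-\tau/p$ is exact for every $L_p$-loss with $2\le p<\infty$. For losses dominated by the $L_2$-norm and hypotheses that are small in $L_2$, we find the exact worst-case exponent of the improved rate. It is attained by Schatten classes. The main tool is a non-asymptotic inequality which turns an estimation bound for sums of independent elements of the class into a testing bound.

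## 1. Introduction

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],\quad f\in\Sigma\subset L_2[0,1],$$
where $w$ is a Wiener process and $\varepsilon\to0$. The $L_2$-norm is denoted by $|\cdot|$. The loss is another norm $\|\cdot\|$, defined on a linear space containing $\Sigma$. Fix $q\ge1$ and put, for a set $G$,
$$\varphi_\varepsilon(G)=\inf_{\tilde f}\sup_{f\in G}\big(\mathbf E_f\|\tilde f-f\|^q\big)^{1/q}.$$
The same quantity for the loss $|\cdot|$ is written $\varphi^{(2)}_\varepsilon(G)$.

Throughout, $\Sigma$ is totally bounded in both norms and procedures may be randomized. In particular, one observation at noise level $\varepsilon$ can be split into $k$ independent observations at level $\varepsilon\sqrt k$.

### 1.1. Minimax risks with random normalizing factor

The following notion is due to Lepski (1997). Fix a hypothesis $\Sigma_0\subset\Sigma$ and levels $\alpha_\varepsilon$ with $\varepsilon^a\le\alpha_\varepsilon\le2^{-5}$ for some $a>0$. Write $L=\ln(1/\alpha_\varepsilon)$. Consider observable events $\mathcal A_\varepsilon$ such that
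$$\limsup_{\varepsilon\to0}\ \alpha_\varepsilon^{-1}\sup_{f\in\Sigma_0}\mathbf P_f(\mathcal A_\varepsilon^c)\le1. \tag{1.1}$$
The *random normalizing factor* (r.n.f.) with second value $b_\varepsilon>0$ is the variable $\varrho_\varepsilon$ equal to $b_\varepsilon$ on $\mathcal A_\varepsilon$ and to $\varphi_\varepsilon(\Sigma)$ elsewhere. The risk of an estimator $f^*$ is
$$\sup_{f\in\Sigma}\mathbf E_f\big(\varrho_\varepsilon^{-1}\|f^*-f\|\big)^q. \tag{1.2}$$

**Definition 1.** The rate $b_\varepsilon$ is *attainable* if (1.2) stays bounded for some $f^*$ and some events satisfying (1.1). It is *optimal* if, in addition, (1.2) tends to infinity for all such events and estimators whenever the second value is $o(b_\varepsilon)$.

**Definition 2.** Let $\varphi_\varepsilon(\Sigma)\asymp\varepsilon^r$. A *polynomial improvement* is possible if $\varepsilon^{r+\delta}$ is attainable for some $\delta>0$.

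### 1.2. The problem and the results

Lepski posed the problem abstractly, with only the minimax rates on $\Sigma$ and $\Sigma_0$ given. He solved it for Hölder classes in $L_2$ and noted that improvement is typically impossible in $L_\infty$. This leaves open what makes improvement possible in general.

There are two evident obstacles. One is the rate $\varphi_\varepsilon(\Sigma_0)$. The other is the modulus of continuity of Donoho and Liu (1991),
$$\omega(\delta)=\sup\{\|f-g\|:\ f,g\in\operatorname{conv}\Sigma,\ |f-g|\le\delta\}.$$
By convexity,
$$\omega(\lambda\delta)\le\lambda\,\omega(\delta)\quad\text{for }\lambda\ge1. \tag{1.3}$$

Let $\Sigma$ be convex of type $\tau$, let $\varphi_\varepsilon(\Sigma)\asymp\varepsilon^r$ with $0<r<1$, and let the loss have cotype $p<\infty$. Type and cotype are recalled in Section 4. We prove the following.

- If $r>1-\tau/p$, there is no third obstacle to a polynomial improvement (Theorem 2).
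- If $r\le1-\tau/p$, then already for the $L_p$-loss there is a class for which both obstacles are absent and no improvement exists (Theorem 3).
- If $r>1-\tau/p$, the loss is dominated by $|\cdot|$, and $\Sigma_0$ is small in $L_2$, the worst-case exponent of the improved rate is found exactly (Theorem 4).

For $r=2\beta/(2\beta+1)$ the threshold reads $\tau(2\beta+1)>p$. This is the familiar boundary between the dense and sparse zones for Besov balls; see Donoho et al. (1995). The same boundary therefore governs general convex classes, where no basis is available.

### 1.3. Earlier work

Random normalizing factors were developed by Hoffmann and Lepski (2002). The closely related theory of honest confidence sets mostly treats particular classes and norms. For $L_2$, see Li (1989), Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006). For pointwise and uniform losses, see Low (1997) and Hoffmann and Nickl (2011). For $L_p$, see Carpentier (2013).

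Testing rates for Besov bodies are given by Lepski and Spokoiny (1999) and Ingster and Suslina (2003). Kania et al. (2025) study tests of a ball in $\ell_p$-norms.

The closest general results concern the Euclidean loss. Wei and Wainwright (2020) and Neykov (2023) use Kolmogorov widths, for ellipsoids and for quadratically convex orthosymmetric sets respectively. Jia and Polyanskiy (2025) bound the difficulty of testing from below by that of estimation, for convex orthosymmetric sets. Abdalla, Paouris and Vershynin (2026) give a lower bound for arbitrary sets and match it under a regularity condition. Our main inequality is an upper bound. It needs no symmetry of the class and covers every norm of finite cotype.

The proof borrows several tools: Maurey's idea of summing independent elements of a set, the Gaussian-smoothed transport distance (Goldfeld and Greenewald, 2020), the inequality of Talagrand (1996), the mismatched estimation formula of Verdú (2010), and the approximation of the Rademacher projection from Pisier (1980).

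## 2. Application to confidence sets

Suppose that the risk (1.2) is at most $M$. By Markov's inequality, the ball with center $f^*$ and radius $(M/\delta)^{1/q}\varrho_\varepsilon$ covers $f$ with probability at least $1-\delta$, uniformly on $\Sigma$. By (1.1), under the hypothesis its radius is of order $b_\varepsilon$ with probability at least $1-\alpha_\varepsilon(1+o(1))$. Thus each attainable rate below yields an honest confidence ball that adapts to $\Sigma_0$.

## 3. Relations to hypothesis testing

A test has *errors at most $\alpha$* if both of its maximal error probabilities are at most $\alpha$. All hypotheses are subsets of $\Sigma$.

**Proposition 1.** *Let $\|\cdot\|_0$ be either $\|\cdot\|$ or $|\cdot|$, and let $\varphi^0$ be the corresponding minimax risk. Put*
$$d_\varepsilon=12\,\varphi^0_{5\varepsilon\sqrt L}(\Sigma_0)+3\varepsilon .$$
*Suppose that for all $g\in\Sigma$ and $t\ge1$, at noise level $\sqrt2\,\varepsilon$, the hypothesis $\|f-g\|_0\le d_\varepsilon$ can be tested against $\|f-g\|\ge\sqrt t\,R_\varepsilon$ with errors at most $\alpha_\varepsilon^t$. Then $R_\varepsilon$ is attainable.*

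The next statement makes the two obstacles precise. Its second bound is a variant of Proposition 1 of Lepski (1997).

**Proposition 2.** *Let $\Sigma$ be convex and symmetric, let $0\in\Sigma_0$, and let $b_\varepsilon$ be attainable. Then $\omega(\varepsilon)=O(b_\varepsilon)$ and*
$$\varphi_\sigma(\Sigma_0)=O(b_{\varepsilon(\sigma)}+\sigma),\qquad \varepsilon(\sigma)=\sigma\lceil8q\ln(1/\sigma)\rceil^{1/2}.$$

## 4. Examples of losses and of classes

Let $\eta_1,\eta_2,\dots$ be independent symmetric signs.

### 4.1. Losses

The loss has *cotype* $p\in[2,\infty)$ if, for all finite families of vectors,
$$\Big(\sum\|x_i\|^p\Big)^{1/p}\le C_p\,\mathbf E\Big\|\sum\eta_ix_i\Big\|.$$
It is *K-convex*, with constant $K$, if for every $m$ and every vector-valued function $A$ of $(\eta_1,\dots,\eta_m)$,
$$\mathbf E\Big\|\sum\eta_i\hat A_i\Big\|^2\le K^2\,\mathbf E\|A\|^2,\qquad \hat A_i=\mathbf E(\eta_iA).$$

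For $1\le u<\infty$, the space $L_u$ and the Schatten class $S_u$ have cotype $\max(u,2)$ and type $\min(u,2)$ (Tomczak-Jaegermann, 1974). They are K-convex for $u>1$ (Pisier, 1982). The Sobolev norms with integrability index $u$ have the same cotype. The uniform norm has no finite cotype.

### 4.2. Classes

Every convex class is said to have *type* 1. For $1<\tau\le2$, the class $\Sigma$ has type $\tau$ if it is convex and symmetric and, for some $T\ge1$, its gauge satisfies
$$\mathbf E\Big\|\sum_{i\le m}\eta_ix_i\Big\|_\Sigma\le Tm^{1/\tau}\qquad\text{for all }m\text{ and }x_i\in\Sigma.$$
Ellipsoids have type 2. Weighted $\ell_\tau$-balls and $S_\tau$-balls have type $\tau$. Intersecting two symmetric classes of type $\tau$ preserves the type.

For an arbitrary class, convex or not, define
$$\Phi_\varepsilon(m)=\sup_\nu\ \min\big\{\varphi_{2\varepsilon}(G):\ \nu^{*m}(G)\ge63/64\big\}.$$
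Here $\nu$ ranges over finitely supported probability measures on $\Sigma$, and $G$ over subsets of the support of $\nu^{*m}$. Thus $\Phi_\varepsilon(m)$ is the accuracy with which a typical sum of $m$ independent elements of $\Sigma$ can be estimated. It is at most the minimax risk, at level $2\varepsilon$, on $\Sigma+\dots+\Sigma$.

**Proposition 3.** *If $\Sigma$ has type $\tau$ and $\varphi_\varepsilon(\Sigma)=O(\varepsilon^r)$, then*
$$\Phi_\varepsilon(m)\le Cm^{(1-r)/\tau}\varepsilon^r\qquad\text{for all }m\ge1,\ \varepsilon\le1.$$

## 5. White Gaussian noise model

### 5.1. From estimation to testing

**Theorem 1.** *Let the loss have cotype $p$. Let $g\in\Sigma$, $d\ge0$, $m\in\mathbb N$, $0<\alpha\le2^{-5}$ and $L=\ln(1/\alpha)$. There is a constant $C$, depending only on $C_p$, with the following properties.*

*(a) The hypothesis $\|f-g\|\le d$ can be tested against $\|f-g\|\ge R$ with errors at most $\alpha$ if*
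$$R>C\Big\{m^{-1/p}\Phi_\varepsilon(m)+m^{1-1/p}\big(\omega(\varepsilon\sqrt L)+d\big)\Big\}.$$

*(b) Suppose that $\|\cdot\|\le|\cdot|$ on the span of $\Sigma$. The hypothesis $|f-g|\le d$ can be tested against $\|f-g\|\ge R$ with errors at most $\alpha$ if*
$$R>C\Big\{\varkappa_m\,m^{-1/p}\Phi_\varepsilon(m)+\varepsilon\sqrt{mL}+d\Big\}.$$
*Here $\varkappa_m=\ln(em)$ in general. For a K-convex loss one may take $\varkappa_m=K$.*

The idea is as follows. If no test exists, some prior on the alternative is close to a prior on the hypothesis after noise is added. Sum $m$ independent draws from each, keeping a single copy of the noise. The transport distance between the two observations grows at most linearly in $m$. Cotype forces the loss norm of the sum to grow at least like $m^{1/p}$. Since the sum can be estimated to within $\Phi_\varepsilon(m)$, these two facts restrict $R$.

**Remark 1.** Several known testing rates now follow from estimation bounds alone. Take $\alpha$ constant and $\Sigma$ a bounded subset of $\mathbb R^N$.

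- For the $\ell_1$-loss, $\Phi_\varepsilon(m)\lesssim\varepsilon N$ and $\omega(\delta)\le\delta\sqrt N$. Part (a) gives $R\lesssim\varepsilon N^{3/4}+\sqrt{\varepsilon Nd}$ for $d\le\varepsilon N$. This is the order in Kania et al. (2025).
- For $s$-sparse vectors with $s\le\sqrt N$ and the Euclidean loss, $\Phi_\varepsilon(s)^2\lesssim\varepsilon^2s^2\ln(eN/s^2)$. Part (b) with $m=s$ and $d=0$ gives $R^2\lesssim\varepsilon^2s\ln(eN/s^2)$. This is the detection rate of Baraud (2002) and Collier, Comminges and Tsybakov (2017).

### 5.2. General losses

We use the following assumptions.

**A1.** The class $\Sigma$ has type $\tau\in[1,2]$, and $\varphi_\varepsilon(\Sigma)\asymp\varepsilon^r$ with $0<r<1$.

**A2.** The loss has cotype $p\in[2,\infty)$.

**A3.** $r>1-\tau/p$. Equivalently, $\chi:=\dfrac1p-\dfrac{1-r}\tau>0$.

**Theorem 2.** *Let **A1–A3** hold. Suppose that*
$$\omega(\varepsilon)+\varphi_\varepsilon(\Sigma_0)=O(\varepsilon^{r_0})\quad\text{for some }r_0\in(r,1]. \tag{5.1}$$
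*Then the rate*
$$\varepsilon^{r(1-\vartheta)}(\varepsilon\sqrt L)^{r_0\vartheta},\qquad\vartheta=\frac{\chi}{\chi+1-1/p},$$
*is attainable. If $\Sigma$ is symmetric and $0\in\Sigma_0$, then a polynomial improvement is possible if and only if (5.1) holds.*

**Theorem 3.** *Let $2\le p<\infty$, $1\le\tau\le2$ and $0<r\le1-\tau/p$. Take the $L_p[0,1]$-loss and $\Sigma_0=\{0\}$. There is a symmetric class satisfying **A1** and (5.1) for which every attainable rate is at least $c\varepsilon^r$, with $c>0$. For $p=2$ the same class works for every $L_u$-loss with $1\le u\le2$.*

**Corollary 1.** *Fix the $L_u$-loss, $1\le u<\infty$, and $0<r<1$. Condition (5.1) guarantees a polynomial improvement for all convex classes with minimax rate $\varepsilon^r$ if and only if $r>1-1/\max(u,2)$.*

**Remark 2.** The threshold concerns a guarantee for all classes. A particular class may admit an improvement below it. We do not claim that the exponent $\vartheta$ in Theorem 2 is best possible.

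### 5.3. Losses dominated by the $L_2$-norm

Put
$$\psi_\varepsilon=\varepsilon^{r(1-\vartheta_*)}(\varepsilon\sqrt L)^{\vartheta_*},\qquad\vartheta_*=\frac{2\chi}{1+2\chi}.$$
We call the hypothesis *small in $L_2$* if $\varphi^{(2)}_{5\varepsilon\sqrt L}(\Sigma_0)=O(\psi_\varepsilon)$. Every hypothesis with parametric $L_2$-rate is small.

**Theorem 4.** *(i) Let **A1–A3** hold, let $\|\cdot\|\le|\cdot|$ on the span of $\Sigma$, and let $\Sigma_0$ be small in $L_2$. Then $\psi_\varepsilon\ln(1/\varepsilon)$ is attainable. If the loss is K-convex, $\psi_\varepsilon$ is attainable.*

*(ii) For every triple $(\tau,p,r)$ allowed by **A1–A3**, there are a class and a K-convex loss $\|\cdot\|\le|\cdot|$ with these parameters and the following property. If $\alpha_\varepsilon$ is constant, then $\psi_\varepsilon$ is optimal for every hypothesis that is small in $L_2$ and contains $0$.*

**Remark 3.** For $\tau=p=2$ and $r=2\beta/(2\beta+1)$, we get $\psi_\varepsilon=(\varepsilon^4L)^{\beta/(4\beta+1)}$. This is the rate in Theorem 1 of Lepski (1997).

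**Remark 4.** The tests come from a minimax argument, and no claim is made about computing them efficiently.

## 6. Proofs of Theorems 1–4

### 6.1. Auxiliary lemmas

In Lemmas 1–4, $V$ is a finite-dimensional subspace of the span of $\Sigma$, $\xi$ is a standard Gaussian vector in $V$, and $\gamma$ is the law of $\varepsilon\xi$. Priors are finitely supported. Put
$$W(\mu,\nu)=W_2(\mu*\gamma,\ \nu*\gamma),$$
where $W_2$ is the quadratic transport distance for $|\cdot|$.

**Lemma 1.** *Let $S$ and $\xi$ be independent under $\mathbf P$, with $S$ taking finitely many values. Let $\mathbf P'\le\mathbf P/a$ be a probability measure, and let $\nu'$ be the law of $S$ under $\mathbf P'$. Then the law of $S+\varepsilon\xi$ under $\mathbf P'$ is within $W_2$-distance $\varepsilon\sqrt{2\ln(1/a)}$ of $\nu'*\gamma$.*

**Lemma 2.** *Let $A_0,A_1\subset V$ be finite. Suppose that no test of $A_0$ against $A_1$ has errors at most $a$. Then there are priors $\nu_j$ on $A_j$ with $W(\nu_0,\nu_1)\le2\varepsilon\sqrt{2\ln(1/a)}$.*

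**Lemma 3.** *Let $W(\lambda,\mu)\le w$ and $\lambda(G)\ge63/64$. Then a set of $\lambda$-measure at least $61/64$ consists of points $c+z+y$ with*
$$c\in\operatorname{conv}\operatorname{supp}\mu,\qquad c+z\in\operatorname{conv}\operatorname{supp}\lambda,$$
$$|z|\le32(w+\varepsilon),\qquad\|y\|\le128\,\varphi_{2\varepsilon}(G).$$

**Lemma 4.** *Let the loss have cotype $p$ and let $x_1,\dots,x_m\in V$. Suppose that, with probability greater than $7/8$, one can write $\sum\eta_ix_i=y+z$ with $\|y\|\le a$ and $|z|\le b$.*

*(a) If $b=0$, then $\min_i\|x_i\|\le2C_pm^{-1/p}a$.*

*(b) If $\|\cdot\|\le|\cdot|$, then $\min_i\|x_i\|\le C(\varkappa_mm^{-1/p}a+m^{-1/2}b)$.*

For a prior $\pi$ on $\Sigma$, let $Z_\pi=d\mathbf P_\pi/d\mathbf P_0$. Recall that $\mathbf E_0Z_\pi^2=\mathbf E\exp(\langle f,f'\rangle/\varepsilon^2)$, where $f,f'$ are independent draws from $\pi$.

**Lemma 5.** *Suppose that $\mathbf E_0Z_\pi^2\le2$ and*
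$$\sup_g\pi(\|f-g\|<x)\cdot\max_{f\in\operatorname{supp}\pi}e^{|f|^2/\varepsilon^2}\le1/16.$$
*Then $\varphi_\varepsilon(\Sigma)\ge3x/4$. If also $\mathbf P_0(\mathcal A_\varepsilon^c)\le1/16$, then the risk (1.2) of every estimator is at least $\frac14(x/b_\varepsilon)^q$.*

### 6.2. Proof of Theorem 1

**1. Reduction to two priors.** We may assume that the alternative is nonempty. Choose finite $\varepsilon\alpha$-nets $A_0,A_1$, for the norm $|\cdot|$, inside the hypothesis and the alternative. The total variation distance between $\mathbf P_f$ and $\mathbf P_{f'}$ is at most $|f-f'|/(2\varepsilon)$. It therefore suffices to test $A_0$ against $A_1$ with errors at most $\alpha/2$.

Suppose that this is impossible. We show that $R$ is at most the right side of the stated inequality. Work in the span $V$ of $A_0\cup A_1\cup\{g\}$. Lemma 2 gives priors $\nu_j$ on $A_j$ with $W(\nu_0,\nu_1)\le4\varepsilon\sqrt L$.

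**2. Sums.** Let $\nu=(\nu_0+\nu_1)/2$. By convexity of $W_2^2$, we have $W(\nu,\nu_0)\le4\varepsilon\sqrt L$. Convolving two measures with the same measure does not increase $W_2$. Replacing the factors one at a time, we obtain
$$W(\nu^{*m},\nu_0^{*m})\le4m\varepsilon\sqrt L. \tag{6.1}$$

In case (a), put $\mu=\nu_0^{*m}$ and $w=4m\varepsilon\sqrt L$. In case (b), let $\mu$ be the point mass at the mean of $\nu_0^{*m}$, and put $w=4m\varepsilon\sqrt L+d\sqrt m$. In the latter case the variance of $\nu_0^{*m}$ is at most $md^2$. So $W(\nu^{*m},\mu)\le w$ in both cases.

Apply Lemma 3 with $\lambda=\nu^{*m}$ and a set $G$ such that $\varphi_{2\varepsilon}(G)\le\Phi:=\Phi_\varepsilon(m)$. Call a point *good* if it has the representation given there.

**3. Signs.** Draw $u_1,\dots,u_m$ from $\nu_1$, draw $v_1,\dots,v_m$ from $\nu_0$, and draw signs $\eta_i$, all independently. Put
$$S(\eta)=\sum_{\eta_i=1}u_i+\sum_{\eta_i=-1}v_i .$$
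Both $S(\eta)$ and $S(-\eta)$ have law $\nu^{*m}$. They are therefore both good with probability at least $58/64>7/8$. Fix values of the $u_i$ and $v_i$ for which the conditional probability of this event exceeds $7/8$. With $x_i=u_i-v_i$ we have
$$S(\eta)-S(-\eta)=\sum\eta_ix_i,\qquad\|x_i\|\ge R-d. \tag{6.2}$$

**4. Case (a).** For a good point, $\|c-mg\|\le md$. Also, $z$ is a difference of two points of $m\operatorname{conv}\Sigma$, and $|z|\le160m\varepsilon\sqrt L$. By (1.3), $\|z\|\le160m\,\omega(\varepsilon\sqrt L)$. Hence, with probability greater than $7/8$,
$$\Big\|\sum\eta_ix_i\Big\|\le2\big(md+160m\,\omega(\varepsilon\sqrt L)+128\Phi\big).$$
Lemma 4(a) and (6.2) give the required bound on $R$.

**5. Case (b).** Now $c$ is the same for all good points and cancels in (6.2). Lemma 4(b) applies with $a=256\Phi$ and $b=64(w+\varepsilon)$. Since $b/\sqrt m\le C(\varepsilon\sqrt{mL}+d)$, the required bound follows. ∎

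### 6.3. Proof of Theorem 2

Use Proposition 1 with $\|\cdot\|_0=\|\cdot\|$. By (5.1), both $d_\varepsilon$ and $\omega(\varepsilon\sqrt L)$ are $O((\varepsilon\sqrt L)^{r_0})$.

Replacing $\alpha$ by $\alpha^t$ multiplies the bounds of Theorem 1 by at most $\sqrt t$, in view of (1.3). Theorem 1(a) and Proposition 3 therefore show that
$$m^{-\chi}\varepsilon^r+m^{1-1/p}(\varepsilon\sqrt L)^{r_0}$$
is attainable for any choice of $m=m(\varepsilon)$. Take for $m$ the integer part of
$$\big(\varepsilon^r(\varepsilon\sqrt L)^{-r_0}\big)^{1/(\chi+1-1/p)},$$
which tends to infinity. This gives the stated rate. It is a polynomial improvement because $L\le a\ln(1/\varepsilon)$.

Conversely, if $\varepsilon^{r+\delta}$ is attainable, Proposition 2 gives (5.1) for every $r_0$ with $r<r_0<\min(r+\delta,1)$. ∎

### 6.4. Proof of Theorem 3

**The class.** For $i\ge2$ define
$$s_i=1,\quad\varepsilon_i=(\ln i)^{-1/(2-2r)}\quad\text{if }p=2;\qquad\quad s_i=i^{1/3},\quad\varepsilon_i=i^{-A}\quad\text{if }p>2.$$
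In both cases put
$$t_i=\varepsilon_i\sqrt{\ln i},\qquad w_i=\varepsilon_i^r\,t_i^{-1}s_i^{-1/p}.$$

If $p=2$, then $w_i=1$, and we let $e_i$ be the Rademacher functions. By Khintchine's inequality, all $L_u$-norms with $1\le u\le2$ are equivalent on their span.

If $p>2$, choose $A\ge2$ so large that $\sum w_i^{-2p/(p-2)}<\infty$. Let $e_i$ be the $L_2$-normalized indicators of disjoint intervals with lengths proportional to $w_i^{-2p/(p-2)}$.

In both cases $(e_i)$ is orthonormal and $\|\sum\theta_ie_i\|\asymp(\sum|w_i\theta_i|^p)^{1/p}$. Put
$$\Sigma=\Big\{\sum\theta_ie_i:\ \sum s_i^{-1}|\theta_i/t_i|^\tau\le1,\ \ \sum s_i^{-1}|\theta_i/t_i|^p\le1\Big\}.$$
This class is symmetric and has type $\tau$. It is totally bounded in $L_2$ because $t_is_i^{1/\tau}\to0$. It is totally bounded for the loss because, on $\Sigma$,
$$\sum_{i\ge I}|w_i\theta_i|^p\le\varepsilon_I^{rp}. \tag{6.3}$$

**I (Upper bounds).** Apply soft thresholding at level $\lambda_i=C_1\varepsilon\sqrt{\ln i}$ to the observed coefficients $\theta_i+\varepsilon\xi_i$. The error in coordinate $i$ is at most
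$$\min(|\theta_i|,2\lambda_i)+(\varepsilon|\xi_i|-\lambda_i)_+.$$
The weights $w_i$ grow at most polynomially. So, for large $C_1$, the sum $\sum w_i(\varepsilon|\xi_i|-\lambda_i)_+$ has $L^q(\mathbf P)$-norm $O(\varepsilon)$. Further,
$$\sum w_i^p\min(|\theta_i|,2\lambda_i)^p=\sum\frac{\varepsilon_i^{rp}}{s_i}\min\Big(\Big|\frac{\theta_i}{t_i}\Big|,\frac{2C_1\varepsilon}{\varepsilon_i}\Big)^p .$$
By (6.3), the terms with $\varepsilon_i\le\varepsilon$ contribute at most $\varepsilon^{rp}$. By the first constraint defining $\Sigma$, the other terms contribute at most
$$C\max_{\varepsilon_i>\varepsilon}\varepsilon_i^{rp}(\varepsilon/\varepsilon_i)^{p-\tau}\le C\varepsilon^{rp}.$$
The last inequality uses $p-\tau\ge rp$. Thus $\varphi_\varepsilon(\Sigma)=O(\varepsilon^r)$.

If $p=2$, then $\omega(\delta)\le\delta$. If $p>2$, put $\zeta=1/(3pA)$. Then $w_i\le C\varepsilon_i^{r-1+\zeta}$, and $r-1+\zeta<0$ by the choice of $A$. Splitting the coordinates at $I$ and using (6.3), we get
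$$\omega(\delta)\le C\big(\delta\,\varepsilon_I^{r-1+\zeta}+\varepsilon_I^r\big).$$
The choice $\varepsilon_I^{1-\zeta}\asymp\delta$ gives $\omega(\delta)=O(\delta^{r/(1-\zeta)})$. Since $\varphi_\varepsilon(\Sigma_0)=0$, condition (5.1) holds.

**II (Lower bound).** Choose $I$ with $\varepsilon_I\le\varepsilon<\varepsilon_{I-1}$. Put $s=\lceil s_I\rceil$ and $k=\lfloor I/s\rfloor$, and take $s$ disjoint blocks of $k$ indices in $(I,2I]$.

Define $\pi$ as follows. Independently in each block, choose one index uniformly and set its coefficient to $c\varepsilon\sqrt{\ln I}$. All other coefficients are zero. Each of $\varepsilon_i,t_i,s_i,w_i$ varies by a bounded factor on $[I,2I]$. Hence $\pi$ is supported on $\Sigma$ for a small fixed $c\le1/4$.

Since $s/k=O(I^{-1/3})$,
$$\mathbf E_0Z_\pi^2=\big(1+(I^{c^2}-1)/k\big)^s\to1.$$

Two points of the support that differ in at least half of the blocks are at distance at least
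$$c's^{1/p}w_I\,\varepsilon\sqrt{\ln I}\ge2x,\qquad x=c''\varepsilon^r.$$
Any open ball of radius $x$ therefore has $\pi$-measure at most $2^sk^{-s/2}$. On the support, $e^{|f|^2/\varepsilon^2}=I^{c^2s}$. The product $(2I^{c^2}k^{-1/2})^s$ tends to zero.

Lemma 5 now shows that $\varphi_\varepsilon(\Sigma)\gtrsim\varepsilon^r$ and that every attainable rate is at least a constant times $\varepsilon^r$. ∎

Corollary 1 follows from Theorems 2 and 3 with $\tau=1$.

### 6.5. Proof of Theorem 4

**I (Upper bound).** Use Proposition 1 with $\|\cdot\|_0=|\cdot|$. Here $d_\varepsilon=O(\psi_\varepsilon)$. By Theorem 1(b) and Proposition 3, the rate
$$\varkappa_m\,m^{-\chi}\varepsilon^r+\varepsilon\sqrt{mL}+\psi_\varepsilon$$
is attainable. Take $m\asymp(\varepsilon^{r-1}L^{-1/2})^{2/(1+2\chi)}$. Then $m^{-\chi}\varepsilon^r\asymp\varepsilon\sqrt{mL}\asymp\psi_\varepsilon$ and $\ln(em)=O(\ln(1/\varepsilon))$. This proves (i).

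**II (Lower bound).** By means of an orthonormal basis, identify $L_2[0,1]$ with the block-diagonal matrices $\theta=(\theta_n)$, equipped with the Frobenius norm. Here $\theta_n$ is of size $n\times n$ and $n$ runs over the powers of 2.

Let the loss be the Schatten norm $\|\cdot\|_{S_p}$. It is K-convex, has cotype $p$, and is dominated by $|\cdot|$. Put
$$\Sigma=\Big\{\theta:\ \sum_n\big(n^\kappa\|\theta_n\|_{S_\tau}\big)^\tau\le1\Big\},\qquad\kappa=\frac{r/2+\chi}{1-r}.$$
This class has type $\tau$ and is totally bounded. Direct calculation gives
$$\kappa+\frac12+\frac1\tau=\frac{1/2+1/p}{1-r},\qquad\kappa+\frac12=\frac{1/2+\chi}{1-r},\qquad\kappa>\frac{p-\tau}{2\tau}. \tag{6.4}$$

*The minimax rate.* In block $n$ we observe $\theta_n+\varepsilon G_n$, with $G_n$ a standard Gaussian matrix. Estimate $\theta_n$ by a point of the ball $\{\|B\|_{S_\tau}\le n^{-\kappa}\}$ nearest to this observation in operator norm.

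The error has operator norm at most $2\varepsilon\|G_n\|_{\rm op}$ and $S_\tau$-norm at most $2n^{-\kappa}$. Since $\mathbf E\|G_n\|_{\rm op}^q\le Cn^{q/2}$, the $S_p$-risk in this block is at most
$$C\min\Big(\varepsilon n^{1/2+1/p},\ \ n^{-\kappa\tau/p}(\varepsilon\sqrt n)^{1-\tau/p}\Big).$$
By (6.4), the second expression is a negative power of $n$. Both expressions equal $\varepsilon^r$ at the point $n_*$ defined by $\varepsilon n_*^{1/2+1/\tau}=n_*^{-\kappa}$. Summing two geometric series gives $\varphi_\varepsilon(\Sigma)=O(\varepsilon^r)$.

For the reverse inequality, take a power of two $n\in(n_*/2,n_*]$. Every $n\times n$ matrix with entries $\pm\varepsilon$ lies in $\Sigma$, because $\|B\|_{S_\tau}\le n^{1/\tau-1/2}|B|$. With independent random signs, any estimator has mean absolute error at least $c\varepsilon$ in each entry. Its mean Frobenius error is then at least $c\varepsilon n$. Since $\|B\|_{S_p}\ge n^{1/p-1/2}|B|$, we obtain $\varphi_\varepsilon(\Sigma)\gtrsim\varepsilon n^{1/2+1/p}\asymp\varepsilon^r$.

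*The r.n.f.* Now let $n$ be the largest power of two with $\varepsilon\sqrt n\le n^{-\kappa}$, and put $\lambda=\varepsilon\sqrt n/4$. By (6.4), $\lambda\asymp\psi_\varepsilon$ when $\alpha_\varepsilon$ is constant.

Let $\pi$ be the law of $\lambda uv^\top/n$, placed in block $n$, where $u,v$ are independent and uniform on $\{\pm1\}^n$. This prior is supported on $\Sigma$. The subgaussian bound for sums of signs gives
$$\mathbf E_0Z_\pi^2=\mathbf E\exp\frac{\langle u,u'\rangle\langle v,v'\rangle}{16n}\le\mathbf E\exp\frac{\langle u,u'\rangle^2}{512n}\le\Big(1-\frac1{256}\Big)^{-1/2}\le2.$$

Suppose that two points of the support are within $S_p$-distance $\lambda/2$. Evaluating their difference on the unit vectors $u/\sqrt n$ and $v/\sqrt n$ shows that $|\langle u,u'\rangle|\ge n/2$. By Hoeffding's inequality, every ball of radius $\lambda/4$ thus has $\pi$-measure at most $2e^{-n/8}$. On the support, $e^{|f|^2/\varepsilon^2}=e^{n/16}$.

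Lemma 5 applies with $x=\lambda/4$. Hence the risk tends to infinity whenever $b_\varepsilon=o(\psi_\varepsilon)$. Together with (i), this proves (ii). ∎

### 6.6. Proofs of the lemmas

Let $\mathcal K$ denote the Kullback–Leibler divergence.

**Proof of Lemma 1.** Let $Q_x$ be the law of $\xi$ given $S=x$ under $\mathbf P'$, and let $\gamma_1$ be the standard Gaussian law. The chain rule gives
$$\sum_x\nu'(x)\,\mathcal K(Q_x\|\gamma_1)\le\ln(1/a).$$
The inequality of Talagrand (1996) states that $W_2^2(Q,\gamma_1)\le2\mathcal K(Q\|\gamma_1)$. Couple each $Q_x$ optimally with $\gamma_1$ and average over $x$. ∎

**Proof of Lemma 2.** For every test, the sum of the two maximal errors exceeds $a$. The risk is affine in the test and in the pair of priors, and the priors form a compact convex set. By the minimax theorem, there are priors $\pi_0,\pi_1$ whose mixture densities $p_0,p_1$ satisfy $\int\min(p_0,p_1)\ge a$.

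Let $h$ be the probability density proportional to $\min(p_0,p_1)$. Then $h\le p_j/a$. For $j=0,1$, take $S\sim\pi_j$ and define $d\mathbf P'/d\mathbf P=(h/p_j)(S+\varepsilon\xi)$. Under $\mathbf P'$, the vector $S+\varepsilon\xi$ has density $h$.

Lemma 1 gives a prior $\nu_j$ on $A_j$ such that $\nu_j*\gamma$ is within distance $\varepsilon\sqrt{2\ln(1/a)}$ of $h$. The triangle inequality completes the proof. ∎

**Proof of Lemma 3.** Realize an optimal coupling of $\lambda*\gamma$ and $\mu*\gamma$ as $(S+\varepsilon\xi,\ S'+\varepsilon\xi')$. Here $S\sim\lambda$ is independent of $\xi$, and $S'\sim\mu$ is independent of $\xi'$.

Condition on $\{S\in G\}$, an event of probability at least $1/2$. The mean square distance at most doubles. The first vector acquires the law $\lambda'*\gamma$, where $\lambda'=\lambda(\cdot\mid G)$. Apply Lemma 1 to the second vector. We obtain a prior $\mu'$ on $\operatorname{supp}\mu$ with
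$$W(\lambda',\mu')\le\sqrt2\,w+\varepsilon\sqrt{2\ln2}\le w':=2(w+\varepsilon).$$

Now let $S\sim\lambda'$ and $Y_s=S+s^{-1/2}\xi$. Let $M_s(\cdot)$ and $M'_s(\cdot)$ be the posterior mean functions at noise level $s^{-1/2}$ for the priors $\lambda'$ and $\mu'$. Let $P_t$ and $P_t'$ be the corresponding laws of the observation at level $t^{-1/2}$. The formula of Verdú (2010), a consequence of Girsanov's theorem, reads
$$\mathcal K(P_t\|P'_t)=\frac12\int_0^t\mathbf E\,|M_s(Y_s)-M'_s(Y_s)|^2\,ds.$$

For $t=1/(2\varepsilon^2)$ the two laws are $\lambda'*\gamma*\gamma$ and $\mu'*\gamma*\gamma$. Joint convexity of $\mathcal K$, applied to an optimal coupling of $\lambda'*\gamma$ and $\mu'*\gamma$, bounds their divergence by $w'^2/(2\varepsilon^2)$. Hence there is $s\in[t/2,t]$ such that
$$\mathbf E\,|M_s(Y_s)-M'_s(Y_s)|^2\le4w'^2.$$

For any estimator $\tilde S$ based on $Y_s$, Jensen's inequality gives $\mathbf E\|M_s(Y_s)-\tilde S\|\le\mathbf E\|S-\tilde S\|$. Since $s^{-1/2}\le2\varepsilon$, it follows that
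$$\mathbf E\|S-M_s(Y_s)\|\le2\varphi_{2\varepsilon}(G).$$

Put $c=M'_s(Y_s)$, $z=M_s(Y_s)-M'_s(Y_s)$ and $y=S-M_s(Y_s)$. By Markov's inequality, the required bounds on $z$ and $y$ hold together with probability at least $62/64$. The points admitting the representation therefore have $\lambda$-measure at least $\frac{63}{64}\cdot\frac{62}{64}\ge\frac{61}{64}$. ∎

**Proof of Lemma 4.** Let $U=\sum\eta_ix_i$. For every norm $N$, Latała and Oleszkiewicz (1994) show that $\mathbf EN(U)^2\le2(\mathbf EN(U))^2$. By the Paley–Zygmund inequality,
$$\mathbf P(N(U)\le t)>7/8\quad\Longrightarrow\quad\mathbf EN(U)\le2t,\quad\mathbf EN(U)^2\le8t^2. \tag{6.5}$$
Part (a) follows from (6.5) and the definition of cotype.

For (b) we may assume that $a,b>0$. Apply (6.5) with $t=2$ to the norm
$$N(x)=\min\{\|y\|/a+|z|/b:\ x=y+z\}.$$
This gives a decomposition $U=A(\eta)+h(\eta)$, valid for all $\eta$, with
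$$\mathbf E\|A\|^2\le32a^2,\qquad\mathbf E|h|^2\le32b^2.$$
Taking Rademacher coefficients, we get $x_i=\hat A_i+\hat h_i$ with $\sum|\hat h_i|^2\le32b^2$. We claim that
$$\mathbf E\Big\|\sum\eta_i\hat A_i\Big\|\le C\big(\varkappa_ma+b/\sqrt m\big). \tag{6.6}$$

For a K-convex loss, (6.6) is immediate. In general we follow the device of Pisier (1980). Put $\ell=\lceil\log_2(2m)\rceil$. Bernstein's inequality gives $|P'(0)|\le2\ell\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $\ell$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[-1/2,1/2]$, of total variation at most $2\ell$, with $\int P\,d\sigma=P'(0)$ for all such polynomials.

Let $T_t$ multiply the Walsh components of degree $k$ by $t^k$. For $|t|\le1$ it is an average of translations of the discrete cube. So the operator $\mathcal L=\int T_t\,\sigma(dt)$ satisfies $\mathbf E\|\mathcal LA\|\le2\ell\,\mathbf E\|A\|$.

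This operator preserves degree one and annihilates all other degrees up to $\ell$. It multiplies each higher degree by a factor of absolute value at most $\ell2^{-\ell}$. In degrees at least two, the components of $A$ coincide with those of $-h$. Therefore
$$\mathcal LA=\sum\eta_i\hat A_i+e,\qquad\mathbf E|e|^2\le32(\ell2^{-\ell})^2b^2\le Cb^2/m.$$
Since $\|e\|\le|e|$, this proves (6.6).

Finally,
$$\min_i\|x_i\|\le\Big(\frac1m\sum\|\hat A_i\|^p\Big)^{1/p}+\Big(\frac1m\sum|\hat h_i|^2\Big)^{1/2}.$$
Cotype and (6.6) bound the first term. The second is at most $\sqrt{32}\,b/\sqrt m$. ∎

**Proof of Lemma 5.** Let $Z_f=d\mathbf P_f/d\mathbf P_0$, so that $\mathbf E_0Z_f^2=e^{|f|^2/\varepsilon^2}$. By the Cauchy–Schwarz inequality, every estimator satisfies
$$\mathbf P_\pi(\|f^*-f\|<x)=\mathbf E_0\int\mathbf 1\{\|f^*-f\|<x\}\,Z_f\,\pi(df)\le1/4.$$
This gives the first assertion. Also $\mathbf P_\pi(\mathcal A_\varepsilon^c)\le(2/16)^{1/2}<1/2$. So, with $\mathbf P_\pi$-probability at least $1/4$, both $\varrho_\varepsilon=b_\varepsilon$ and $\|f^*-f\|\ge x$. ∎

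## 7. Appendix. Proofs of Propositions 1–3

We use the median device of Nemirovskii and Yudin (1983), which works in either norm.

**Lemma 6.** *Let $x>0$. Suppose that an estimator at level $\sigma$ has error greater than $x$ with probability at most $1/4$, uniformly on $\Sigma_0$. Then at level $\sigma/\sqrt k$ there is an estimator, with finitely many values in $\Sigma_0$, whose error exceeds $3x$ with probability at most $e^{-k/8}$ on $\Sigma_0$.*

*Proof.* Compute $k$ independent estimates. From a finite $x$-net of $\Sigma_0$, choose a point within distance $2x$ of more than half of them, or any point if there is none. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$ more than half of the estimates are within $x$ of $f$. On this event a suitable point exists, and every suitable point is within $3x$ of $f$. ∎

### 7.1. Proof of Proposition 1

Split the observation into two at level $\sqrt2\,\varepsilon$. Put $k=\lceil8\ln(2/\alpha_\varepsilon)\rceil$, so that $\sqrt{2k}\le5\sqrt L$. Apply Markov's inequality and Lemma 6, with $x=d_\varepsilon/3$, to the first observation. We obtain an estimator $g$ with finitely many values in $\Sigma_0$ such that
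$$\sup_{f\in\Sigma_0}\mathbf P_f(\|g-f\|_0>d_\varepsilon)\le\alpha_\varepsilon/2.$$

Put $b=\sqrt{q+2}\,R_\varepsilon$ and $t_j=(q+2)4^j$ for $j\ge0$. Given $g$, use the second observation to test $\|f-g\|_0\le d_\varepsilon$ against $\|f-g\|\ge2^jb$, with errors at most $\alpha_\varepsilon^{t_j}$. Only finitely many of these alternatives are nonempty. Let $\mathcal A_\varepsilon$ be the event that all these tests accept. Since $\sum_j\alpha_\varepsilon^{t_j}\le\alpha_\varepsilon/2$, condition (1.1) holds.

Let $f^*=g$ on $\mathcal A_\varepsilon$. Elsewhere let $f^*$ be an estimator whose maximal risk on $\Sigma$ is at most $2\varphi_\varepsilon(\Sigma)$.

Fix $f\in\Sigma$ and condition on $g$. If $\|f-g\|<b$, the contribution of $\mathcal A_\varepsilon$ to the risk with second value $b$ is at most 1. If $2^jb\le\|f-g\|<2^{j+1}b$, it is at most $2^{(j+1)q}\alpha_\varepsilon^{t_j}\le1$. The risk is thus at most $1+2^q$. Replacing $b$ by $R_\varepsilon$ changes it by a bounded factor. ∎

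### 7.2. Proof of Proposition 2

For small $\varepsilon$ we have $\mathbf P_f(\mathcal A_\varepsilon^c)\le1/16$ on $\Sigma_0$. By Markov's inequality there is a constant $B$ such that, on $\Sigma$,
$$\mathbf P_f\big(\mathcal A_\varepsilon,\ \|f^*-f\|>Bb_\varepsilon\big)\le1/16.$$

Let $v\in\Sigma$ and $|v|\le\varepsilon/8$. The event $\{\mathcal A_\varepsilon,\ \|f^*\|\le Bb_\varepsilon\}$ has $\mathbf P_0$-probability at least $7/8$, hence $\mathbf P_v$-probability at least $13/16$. It therefore meets the event $\{\|f^*-v\|\le Bb_\varepsilon\}$, and so $\|v\|\le2Bb_\varepsilon$. Since $\Sigma-\Sigma=2\Sigma$, inequality (1.3) gives
$$\omega(\varepsilon)\le4\,\omega(\varepsilon/4)\le16Bb_\varepsilon.$$

On $\Sigma_0$, the error of $f^*$ exceeds $Bb_\varepsilon$ with probability at most $1/8$. Apply Lemma 6 with $k=\lceil8q\ln(1/\sigma)\rceil$ and $\varepsilon=\sigma\sqrt k$. It gives
$$\varphi_\sigma(\Sigma_0)\le3Bb_\varepsilon+\sigma\operatorname{diam}\Sigma,$$
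where the diameter is taken in the loss norm. ∎

### 7.3. Proof of Proposition 3

Let $S=\theta_1+\dots+\theta_m$, with the $\theta_i$ independent and distributed according to $\nu$.

If $\tau=1$, then $S\in\lambda\Sigma$ with $\lambda=m$. If $\tau>1$, symmetrization gives
$$\mathbf E\|S-\mathbf ES\|_\Sigma\le2\,\mathbf E\Big\|\sum\eta_i\theta_i\Big\|_\Sigma\le2Tm^{1/\tau}.$$
So $S\in\mathbf ES+\lambda\Sigma$ with probability at least $63/64$, where $\lambda=128Tm^{1/\tau}$.

In both cases, translation and scaling give
$$\Phi_\varepsilon(m)\le\varphi_{2\varepsilon}(\lambda\Sigma)=\lambda\,\varphi_{2\varepsilon/\lambda}(\Sigma)\le C\lambda^{1-r}\varepsilon^r.\qquad∎$$
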